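# THE WORST-CASE ORDER AND EFFICIENCY OF VARIABLE METRIC METHODS WITH ACCURATE LINE SEARCHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the least order of convergence of the variable metric methods of Broyden's family, including BFGS and DFP, with exact line searches. Consider a gradient system in $n\ge2$ unknowns whose Jacobian is positive definite and Lipschitz continuous at the solution. Every sequence of iterates converging to the solution has R-order at least $\rho_n$, the positive root of $t^n=t^{n-1}+1$. No linear independence of the steps is assumed. A uniformly convex quartic gives order exactly $\rho_n$ from an open set of starting data. For the methods between BFGS and DFP, started close enough to the solution, the worst-case order is the same when each line search is a single interpolation. Their efficiency then exceeds that of the discrete Newton method by a factor which grows like $\log n$. For gradient systems, this answers a question raised by Brent in 1973.

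## 1. Introduction

Suppose that an iterative method produces approximations $x_0,x_1,\dots$ converging to a zero $x^*$ of $f:R^n\to R^n$. Following Brent (1973), we measure its speed by the *order*

$$\rho=\liminf_{k\to\infty}\,(-\log\|x_k-x^*\|)^{1/k}.$$

When $\rho>1$ this is the R-order of Ortega and Rheinboldt (1970). A sequence which reaches $x^*$ has infinite order. If an iteration costs $w$ evaluations of $f$, the *efficiency* is $E=(\log\rho)/w$.

The discrete Newton method has efficiency $(\log 2)/(n+1)$. Brent showed that a factor of order $\log n$ is gained by keeping each approximate Jacobian for a suitable number of steps. His comparison leaves out the methods which correct the approximate Jacobian by a matrix of rank one or two. In his § 6 he records as open the question whether any of them is substantially more efficient than the discrete Newton method.

We answer this question for the rank-two methods of Broyden (1967) with accurate line searches. These methods apply when $f$ is the gradient of a function $F$ to be minimized. Let $n\ge2$, and let $\rho_n$ be the positive root of

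$$t^n=t^{n-1}+1. \tag{1}$$

Then $\log\rho_n\sim(\log n)/n$. We show that $\rho_n$ is exactly the least order with which these methods can converge to a zero where the Jacobian is positive definite and Lipschitz continuous.

The order of these methods has been studied for over fifty years. For exact line searches, Powell (1971) proved superlinear convergence of the DFP method, and Dixon (1972) showed that all members of the family give the same points. Burmeister (1973) proved $n$-step quadratic convergence, and hence order at least $2^{1/n}$. Stoer (1975) treated asymptotically exact searches, and Ritter (1980) obtained $n$-step superquadratic convergence. As far as we know, $2^{1/n}$ has remained the best unconditional bound for general $n$. It is too weak to show any appreciable advantage over the discrete Newton method.

Estimates of secant type, which lead to orders such as $\rho_n$, go back to Schuller (1974); see also Ritter (1980) and Powell (1984). They need extra hypotheses on the computed sequence, typically uniform linear independence of successive steps, which the methods do not enforce. Griewank, Schlenkrich and Walther (2008) removed such a hypothesis for a different method, the adjoint Broyden method, which uses derivatives of $f$. The explicit bounds of Rodomanov and Nesterov (2022) for unit steps, and of Jin, Jiang and Mokhtari (2024) for exact searches, have the form $(C/k)^{ck}$ and do not imply an order above one. Finally, no Q-order above one can be guaranteed (Yuan (1984), Liu, Li and Wen (2026)), so the R-order is the appropriate measure.

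In § 2 we describe the methods. In § 3 we introduce the quantity on which our analysis rests, the length of $\operatorname{adj}(B_k-\lambda J(x^*))f(x_k)$, where $B_k$ approximates the Jacobian $J$ and $\lambda$ is complex. In § 4 we prove that the order is at least $\rho_n$, and give an explicit error bound. In § 5 we show that this order is attained for every $n\ge2$. Efficiencies are compared in § 6, and some extensions are mentioned in § 7.

## 2. A class of variable metric methods

Let $f=\nabla F$, $J=\nabla^2F$ and $f_k=f(x_k)$. Norms are Euclidean or spectral, $e_j$ is the $j$th coordinate vector, and positive definite matrices are understood to be real and symmetric.

Given $x_k$ and a positive definite matrix $B_k$, we stop if $f_k=0$. Otherwise an iteration is as follows.

1. Let $u_k$ be the unit vector in the direction of $-B_k^{-1}f_k$, and let $\psi_k(t)=F(x_k+tu_k)$.

2. Choose $\sigma_k>0$, and set $s_k=\sigma_ku_k$, $x_{k+1}=x_k+s_k$ and $y_k=f_{k+1}-f_k$. We require $s_k^Ty_k>0$.

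3. Choose a real number $\phi_k$ and, omitting the subscript $k$ on the right, set

$$B_{k+1}=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}+\phi\,(s^TBs)\,vv^T,\qquad v=\frac{y}{s^Ty}-\frac{Bs}{s^TBs}. \tag{2}$$

Any $\phi_k$ which keeps $B_{k+1}$ positive definite is allowed, and every $\phi_k\ge0$ does so. The BFGS method has $\phi_k=0$ and the DFP method has $\phi_k=1$. In all cases $B_{k+1}s_k=y_k$.

The error of the line search is measured by

$$\mu_k=\frac{s_k^Tf_{k+1}}{s_k^Tf_k}=\frac{\psi_k'(\sigma_k)}{\psi_k'(0)}.$$

The search is *exact* if $\mu_k=0$, and $V_0$ denotes the method with exact searches.

An exact search has no finite cost in general, so we also consider two methods which interpolate once. Fix $K>0$, choose $0<h_k\le K\|f_k\|$, and take $\sigma_k=-\psi_k'(0)/c_k$, where

$$c_k=\frac{\psi_k'(h_k)-\psi_k'(0)}{h_k}\quad(\text{method }V_1),\qquad c_k=\frac{2(\psi_k(h_k)-\psi_k(0)-h_k\psi_k'(0))}{h_k^2}\quad(\text{method }V_2).$$

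An iteration of $V_1$ uses two values of $f$ and none of $F$. An iteration of $V_2$ uses one value of $f$ and two of $F$. In both methods $c_k$ is a weighted mean of $\psi_k''$ on $[0,h_k]$. If $\bar c_k$ is the mean of $\psi_k''$ on $[0,\sigma_k]$, then

$$\sigma_k=-\psi_k'(0)/c_k,\qquad s_k^Ty_k=\bar c_k\sigma_k^2,\qquad \mu_k=1-\bar c_k/c_k. \tag{3}$$

These relations also hold for $V_0$ if we put $c_k=\bar c_k$.

Our assumption on the problem is the following.

**(A)** $F$ is twice continuously differentiable near $x^*$, $f(x^*)=0$, $J(x^*)$ is positive definite, and $\|J(x)-J(x^*)\|=O(\|x-x^*\|)$ as $x\to x^*$.

A change of variables $x=x^*+T\hat x$ replaces $s,y,f,B$ by $T^{-1}s,\ T^Ty,\ T^Tf,\ T^TBT$. It preserves (2), $\phi_k$, $\mu_k$ and the order, and it preserves the three line searches apart from the value of $K$. Under (A) we may therefore suppose that the problem is *normalized*, meaning that

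$$x^*=0,\qquad F(0)=0,\qquad J(0)=I.$$

## 3. An illustration: quadratic termination

For a nonsingular matrix $C$, write $\operatorname{adj}C=(\det C)C^{-1}$. For a normalized problem and $\tau>0$, define

$$A_k(\tau)=\|\operatorname{adj}(B_k-(1+i\tau)I)\,f_k\|,\qquad i=\sqrt{-1}.$$

If $B_k$ has eigenvalues $\beta_l$ and orthonormal eigenvectors $q_l$, then

$$A_k(\tau)^2=\sum_{l=1}^n(q_l^Tf_k)^2\prod_{j\ne l}\big((\beta_j-1)^2+\tau^2\big).$$

Hence $A_k$ is a nondecreasing function of $\tau$, and

$$\tau^{n-1}\|f_k\|\le A_k(\tau)\le(\|B_k-I\|+\tau)^{n-1}\|f_k\|. \tag{4}$$

When discussing a single iteration we drop the subscript $k$, and write $g,g_+,B_+$ for $f_k,f_{k+1},B_{k+1}$. The following lemma does not require $F$ to be quadratic.

**LEMMA 1.** *Let $G$ be positive definite with $Gs=y$, let $\lambda$ be nonreal, and put*

$$z=\operatorname{adj}(B-\lambda G)g,\qquad z_+=\operatorname{adj}(B_+-\lambda G)g_+.$$

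*Then*

$$\|G^{1/2}z_+\|\le\left(\max\Big\{\frac{|\lambda-1|}{|\lambda|},|\mu|\Big\}+\frac{|\mu\phi|\,\|G^{-1}\|\,\|B\|}{|\lambda|}\right)\|G^{1/2}z\|.$$

*Proof.* Change variables with $T=G^{-1/2}Q$, where $Q$ is orthogonal and $T^{-1}s$ is a multiple of $e_1$. Then $G$ becomes $T^TGT=I$. The vectors $z$ and $z_+$ are both multiplied by $(\det T)^2Q^TG^{1/2}$, so it suffices to compare their Euclidean lengths in the new variables.

In these variables $y=s$ is a multiple of $e_1$. Partitioning after the first coordinate, we obtain from (2)

$$B=\begin{pmatrix}a&b^T\\ b&R+bb^T/a\end{pmatrix},\qquad B_+=\begin{pmatrix}1&0\\0&R+\phi\,bb^T/a\end{pmatrix}, \tag{5}$$

where the first equation defines $a$, $b$ and $R$. The length of $b$ is at most the original value of $\|G^{-1}\|\|B\|$. Since $g$ is parallel to $Bs$ and $g_+=g+y$, there is a real $\gamma$ with

$$g=\gamma\binom ab,\qquad g_+=\gamma\binom{\mu a}{b}.$$

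A real symmetric matrix minus $\lambda I$ is nonsingular. Put

$$\Delta=\det(R-\lambda I),\qquad w=(R-\lambda I)^{-1}b,\qquad \kappa=a-\lambda-\lambda\,b^Tw/a.$$

The matrix $B-\lambda I$ is the sum of $\operatorname{diag}(-\lambda,R-\lambda I)$ and the rank-one matrix $a^{-1}\binom ab\binom ab^T$. Thus $\det(B-\lambda I)=\kappa\Delta$, and multiplication shows that

$$(B-\lambda I)\binom{a}{-\lambda w}=\kappa\binom ab.$$

Similarly, $R+\phi bb^T/a-\lambda I$ has determinant $(1+\phi b^Tw/a)\Delta$ and maps $w$ to $(1+\phi b^Tw/a)b$. Therefore

$$z=\gamma\Delta\binom{a}{-\lambda w},\qquad z_+=\gamma\Delta\binom{\mu a+\mu\phi\,b^Tw}{(1-\lambda)w}. \tag{6}$$

Apart from the term containing $\phi$, the first component of $z$ has been multiplied by $\mu$ and the others by $(\lambda-1)/\lambda$. The term containing $\phi$ has modulus at most $|\mu\phi|\,\|b\|\,\|z\|/|\lambda|$. The result follows. ∎

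For example, let $F(x)=\frac12\|x\|^2$, and suppose that $n$ iterations are made with exact searches. Lemma 1 with $G=I$ gives $A_{k+1}(\tau)\le\tau A_k(\tau)$. By (4),

$$\tau^{n-1}\|f_n\|\le A_n(\tau)\le\tau^nA_0(\tau).$$

Letting $\tau\to0$ gives the classical result $f_n=0$. In this case (6) is closely related to the familiar recurrence for the minors of the tridiagonal Lanczos matrix.

The usual proof of termination shows that $n$ steps are mutually conjugate, a property which small perturbations can destroy. The proof just given uses one step at a time. It survives perturbations which are small compared with $\tau$, because $1+i\tau$ is at distance at least $\tau$ from the spectrum of every real symmetric matrix.

## 4. Local convergence theorems

**THEOREM 1.** *Suppose that* (A) *holds, and that steps* 1–3 *of* § 2 *generate a sequence converging to $x^*$. Suppose also that one of the following holds:*

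(a) *the line searches are exact;*

(b) *$\phi_k=0$ for all $k$, and $\mu_k=O(\|f_k\|)$;*

(c) *$0\le\phi_k\le1$ for all $k$, $\mu_k=O(\|f_k\|)$, and $\sum\|x_k-x^*\|<\infty$.*

*Then the order of convergence is at least $\rho_n$.*

Theorem 1 will follow from an explicit estimate. For a normalized problem, put

$$\nu_k=|\mu_k|\,(1+|\phi_k|\,\|B_k\|).$$

Thus $\nu_k=0$ for exact searches, and $\nu_k=|\mu_k|$ for the BFGS method.

**THEOREM 2.** *Let the problem be normalized, and let $M>0$. Suppose that $F$ is twice continuously differentiable, with $\|J(x)-I\|\le M\|x\|$, on the ball $S=\{x:\|x\|\le1/(100M)\}$. Suppose that the iterates $x_0,\dots,x_m$ lie in $S$, and that $\nu_k\le M\|x_k\|$ for $k<m$. If $m\ge n$, then*

$$\|x_m\|\le(1+4\|B_0-I\|)^{n-1}\,\|x_0\|\prod_{j=0}^{m-n}\big(36M\|x_j\|\big). \tag{7}$$

*Also, whether or not $m\ge n$,*

$$36M\|x_m\|\le\exp(-\rho_n^{\,m-m_0}),\qquad m_0=n-1+\big\lceil(n-1)\log(1+4\|B_0-I\|)\big\rceil. \tag{8}$$

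**THEOREM 3.** *Suppose that* (A) *holds, and fix $K>0$ and a positive definite $B_0$. If $x_0$ is sufficiently close to $x^*$, then methods $V_1$ and $V_2$, with any $\phi_k\in[0,1]$, are well-defined and converge to $x^*$ with order at least $\rho_n$.*

Theorem 1 has a global consequence. Let $F$ be twice continuously differentiable on $R^n$ and uniformly convex, so that the eigenvalues of $J$ have a positive lower bound. Powell (1971) proved that the DFP method with exact searches then converges to the minimizer from every $x_0$ and every positive definite $B_0$. Dixon (1972) proved that the points $x_k$ do not depend on the admissible parameters $\phi_k$. If (A) also holds, it follows that $V_0$ converges with order at least $\rho_n$ from *all* starting data.

In Theorem 2, the iterates remain in $S$ if $F$ is convex, $F(x_k)$ is nonincreasing and $M\|x_0\|\le1/105$; this follows from (10) below. If $B_0\preceq2J(x^*)$, then $m_0\le3(n-1)$. In this case, under the hypotheses of the theorem and for $0<\epsilon<1/e$, at most

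$$3n+\frac{\log\log(1/\epsilon)}{\log\rho_n}$$

iterations give $36M\|x_m\|\le\epsilon$, however ill-conditioned $B_0$ may be.

The rest of this section contains the proofs. The problem is normalized throughout. The second part of the next lemma is a form of the eigenvalue bound of Fletcher (1970).

**LEMMA 2.** *If $\|y-s\|\le\varepsilon\|s\|$ with $\varepsilon<1$, then there is a positive definite $G$ such that*

$$Gs=y,\qquad\|G-I\|\le\varepsilon,\qquad\operatorname{rank}(G-I)\le2.$$

*If also $0\le\phi\le1$, then*

$$\max\{1,\|B_+\|\}\le\frac{1+\varepsilon}{1-\varepsilon}\max\{1,\|B\|\}.$$

*Proof.* Let $d=y-s$. If $d=0$, take $G=I$. Otherwise there is a symmetric orthogonal transformation $H$ of the span of $s$ and $d$ which takes $s/\|s\|$ to $d/\|d\|$, namely a reflection or the identity. Extend $H$ by zero on the orthogonal complement, and take $G=I+(\|d\|/\|s\|)H$.

For the second part, put $\beta=\max\{1,\|B\|\}/(1-\varepsilon)$, so that $\beta\ge1$ and $B\preceq\beta G$. In the variables of (5),

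$$R+\phi\,bb^T/a\preceq R+bb^T/a\preceq\beta I.$$

Hence, in the original variables, $B_+\preceq\beta G\preceq\beta(1+\varepsilon)I$. ∎

**LEMMA 3.** *If $\|y_k-s_k\|\le\varepsilon\|s_k\|$, $\nu_k\le\varepsilon$ and $0<8\varepsilon\le\tau\le1$, then*

$$A_{k+1}(\tau)\le4\tau A_k(\tau).$$

*Proof.* Take $G$ from Lemma 2, put $\lambda=1+i\tau$, and let $z,z_+$ be as in Lemma 1. For any real symmetric $C$,

$$C-\lambda G=(C-\lambda I)(I-X),\qquad X=\lambda(C-\lambda I)^{-1}(G-I),$$

and so

$$\operatorname{adj}(C-\lambda G)=\det(I-X)\,(I-X)^{-1}\operatorname{adj}(C-\lambda I).$$

Since $\|(C-\lambda I)^{-1}\|\le1/\tau$ and $|\lambda|\le\sqrt2$, we have $\|X\|\le\xi$, where $\xi=\sqrt2/8$. Since $X$ has rank at most two,

$$(1-\xi)^2\le|\det(I-X)|\le(1+\xi)^2.$$

Taking $C=B_k$ and $C=B_{k+1}$ in turn gives

$$\|z\|\le\frac{(1+\xi)^2}{1-\xi}A_k(\tau),\qquad A_{k+1}(\tau)\le\frac{1+\xi}{(1-\xi)^2}\|z_+\|.$$

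The eigenvalues of $G$ lie in $[7/8,9/8]$, and $|\lambda|\ge1$. The factor in Lemma 1 is therefore at most $\tau+8\varepsilon/7\le8\tau/7$, and

$$\|z_+\|\le\sqrt{9/7}\,(8\tau/7)\,\|z\|.$$

The lemma follows because $((1+\xi)/(1-\xi))^3<3$ and $3\sqrt{9/7}\,(8/7)<4$. ∎

**LEMMA 4.** *Let $m\ge n$ and $1/8\ge\varepsilon_0\ge\dots\ge\varepsilon_{m-1}>0$. If $\|y_k-s_k\|\le\varepsilon_k\|s_k\|$ and $\nu_k\le\varepsilon_k$ for $k<m$, then*

$$\|f_m\|\le(4\|B_0-I\|+32\varepsilon_0)^{n-1}\,\|f_0\|\prod_{j=0}^{m-n}(32\varepsilon_j).$$

*Proof.* Put $\tau_j=8\varepsilon_j$. We claim that, for $0\le k\le m$ and $0<\tau\le\tau_0$,

$$A_k(\tau)\le4^kA_0(\tau_0)\prod_{j<k}\max\{\tau,\tau_j\}. \tag{9}$$

For $k=0$ this holds because $A_0$ is nondecreasing. Suppose that it holds for some $k<m$, and put $\tau'=\max\{\tau,\tau_k\}$. By monotonicity and Lemma 3,

$$A_{k+1}(\tau)\le A_{k+1}(\tau')\le4\tau'A_k(\tau').$$

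Now apply (9) at $\tau'$. For $j<k$ we have $\tau_j\ge\tau_k$, so $\max\{\tau',\tau_j\}=\max\{\tau,\tau_j\}$. This gives (9) for $k+1$.

Take $k=m$ and $\tau=\tau_{m-n}$. The last $n-1$ factors of the product in (9) equal $\tau$, so (4) gives

$$\tau^{n-1}\|f_m\|\le4^m(\|B_0-I\|+\tau_0)^{n-1}\|f_0\|\;\tau^{n-1}\prod_{j=0}^{m-n}\tau_j.$$

Cancelling $\tau^{n-1}$ completes the proof. ∎

*Proof of Theorem 2.* On $S$ we have $\|f(x)-x\|\le\frac12M\|x\|^2$ and $|2F(x)-\|x\|^2|\le\frac13M\|x\|^3$. With $r(x)=\sqrt{2F(x)}$, it follows that

$$\frac{\|x\|}{1.01}\le\|f(x)\|\le1.01\|x\|,\qquad\frac{\|x\|}{1.01}\le r(x)\le1.01\|x\|. \tag{10}$$

Let $k<m$. The eigenvalues of $J$ on $S$ lie in $[0.99,1.01]$, and $|\mu_k|\le0.01$. Hence

$$s_k^Tf_k=-\frac{s_k^Ty_k}{1-\mu_k}\le-0.98\|s_k\|^2,\qquad F(x_{k+1})-F(x_k)\le s_k^Tf_k+0.505\|s_k\|^2<0.$$

Thus the numbers $\varepsilon_k=1.01M\,r(x_k)$ decrease, and by (10),

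$$M\|x_k\|\le\varepsilon_k\le1.03M\|x_k\|<1/32.$$

Consequently $\nu_k\le\varepsilon_k$ and

$$\|y_k-s_k\|\le M\max\{\|x_k\|,\|x_{k+1}\|\}\,\|s_k\|\le\varepsilon_k\|s_k\|.$$

Lemma 4 and (10) now give (7), since $32\varepsilon_j\le33M\|x_j\|$ and $33(1.01)^2<36$.

To prove (8), we may assume $x_m\ne0$. Put $L_j=-\log(36M\|x_j\|)$ and $q=m_0-n+1$. Every $L_j$ is at least $-\log0.36>1$, which proves (8) if $m\le m_0$. For $q+n\le k\le m$, inequality (7) with $k$ in place of $m$ gives

$$L_k\ge L_0-q+\sum_{j=0}^{k-n}L_j\ge1+\sum_{j=q}^{k-n}L_j.$$

Define $l_j=1$ for $0\le j<n$, and $l_j=1+l_0+\dots+l_{j-n}$ for $j\ge n$. By induction, $L_{q+j}\ge l_j$ whenever $q+j\le m$. Also $l_j=l_{j-1}+l_{j-n}$ for $j\ge n$, so (1) and another induction give $l_j\ge\rho_n^{\,j-n+1}$. Taking $j=m-q$ proves (8). ∎

*Proof of Theorem 1.* We may assume that the sequence does not terminate. In cases (a) and (b), $\nu_k=O(\|x_k\|)$. In case (c), the ratios

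$$\|y_k-s_k\|/\|s_k\|=O(\|x_k\|+\|x_{k+1}\|)$$

are summable. The matrices $B_k$ are then bounded by Lemma 2, and again $\nu_k=O(\|x_k\|)$.

Choose $M$ so large that the assumptions on $F$ in Theorem 2 hold, and $\nu_k\le M\|x_k\|$ for all large $k$. After discarding finitely many iterates, we may apply (8) for every $m$. The order is therefore at least $\rho_n$. ∎

*Proof of Theorem 3.* Suppose that $B_k$ is positive definite and $x_k\ne0$ is sufficiently small. The following estimates, and the required smallness, are independent of $B_k$.

Since $h_k=O(\|x_k\|)$, we have $c_k=1+O(\|x_k\|)$. Hence $0<\sigma_k=O(\|x_k\|)$ and $\bar c_k=1+O(\|x_k\|)$. By (3), $s_k^Ty_k>0$ and $|\mu_k|\le M_1\|x_k\|$ for some constant $M_1$. Moreover,

$$F(x_{k+1})-F(x_k)=-\sigma_k^2\big(\tfrac12+O(\|x_k\|)\big)<0.$$

By (10) and induction, if $x_0$ is small enough then the method is well-defined and $\|x_k\|\le1.03\|x_0\|$ for all $k$.

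Let $\beta=\max\{1,\|B_0\|\}$. Choose $M\ge M_1(1+2\beta)$ so that the assumptions on $F$ in Theorem 2 hold, and take $x_0$ so small that all iterates lie in $S$.

Suppose that $\|B_k\|\le2\beta$ for $k<m$. Then $\nu_k\le M\|x_k\|$ for $k<m$. From (7) and the bound $\|x_k\|\le1.03\|x_0\|$ we obtain

$$\|x_k\|\le C2^{-k}\|x_0\|\qquad(k\le m),$$

where $C$ depends only on $n$ and $B_0$. Lemma 2 then gives $\|B_m\|\le\beta\exp(C'\|x_0\|)$, with $C'$ independent of $m$ and $x_0$. This is at most $2\beta$ if $x_0$ is small enough. By induction Theorem 2 applies for every $m$, and (8) gives the result. ∎

## 5. An example which attains the order

Write $x=(\xi_1,\dots,\xi_n)^T$, and read the subscripts of coordinates and coordinate vectors modulo $n$. Let

$$F(x)=\tfrac12\|x\|^2+p(x)+3\|x\|^4,\qquad p(x)=\sum_{j=1}^n\xi_{j-1}\xi_j^2. \tag{11}$$

The Hessian of $p$ has norm at most $6\|x\|$, so

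$$J(x)\succeq(1-6\|x\|+12\|x\|^2)I\succeq\tfrac14I.$$

Thus $F$ is uniformly convex and normalized, and it satisfies (A). We shall use the relations

$$p(\pm e_j)=0,\qquad\nabla p(\pm e_j)=e_{j-1}. \tag{12}$$

**THEOREM 4.** *Let $n\ge2$ and $K>0$, and let $F$ be given by* (11). *Every neighborhood of $(0,I)$ contains a nonempty open set of starting data $(x_0,B_0)$ from which $V_0$, $V_1$ and $V_2$, with any $\phi_k\in[0,1]$, converge with order exactly $\rho_n$.*

By Dixon's theorem, the conclusion for $V_0$ holds for all admissible $\phi_k$. Hence the order in Theorems 1 and 3 cannot be improved, even for polynomials.

In the example the steps cycle through directions close to the coordinate axes. Each step leaves an error in $B_k$ which limits the progress made $n-1$ steps later. This is the behavior suggested by the secant-type estimates mentioned in § 1.

*Proof.* Let $\theta>0$ be small. The constants implied by $O$, and the required smallness of $\theta$, depend only on $n$ and $K$. Different signs $\pm$ are unrelated. Put

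$$\omega_k=\|f_k\|\quad(k\ge0),\qquad\omega_k=\theta^{k+n}\quad(1-n\le k<0),\qquad\eta_j=\theta^{j/(2n+2)}.$$

Note that $\eta_{n+1}=\sqrt\theta$, and that $\eta_j/\eta_{j-1}\to0$ as $\theta\to0$. At iteration $k$ write

$$D=B_k-I,\qquad\delta_j=\omega_{k-n-1+j}\quad(2\le j\le n+1).$$

We choose the starting data with $0<\omega_0<2\theta^n$, and prove the following statements by induction on $k$.

(i) For $0\le l<k$,

$$\tfrac12\,\omega_l\,\omega_{l-n+1}\le\omega_{l+1}\le2\,\omega_l\,\omega_{l-n+1}.$$

(ii) $\|D\|\le\sqrt\theta$, and there is an orthonormal basis $w_1,\dots,w_n$ such that $w_1=u_k$, each $w_j$ is within $\sqrt\theta$ of $\pm e_{k+j}$, and

$$\|Dw_j\pm\delta_jw_{j-1}\|\le\eta_j\delta_j\qquad(2\le j\le n). \tag{13}$$

*The starting data.* Let $B_0-I$ be symmetric and tridiagonal, with zero diagonal and with $(j-1,j)$ element $\theta^{j-1}$. Since $F$ is uniformly convex, there is a unique $x_0$ with $f(x_0)=-\theta^nB_0e_1$. Then $0<\omega_0<2\theta^n$, and (ii) holds with $w_j=e_j$ and strict inequalities.

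These conditions therefore hold for all sufficiently close data, with an initial basis satisfying $\|w_j-e_j\|\le\theta$. The data tend to $(0,I)$ as $\theta\to0$.

Now assume (i) and (ii) at iteration $k$. From (i) and the starting values, $\omega_{l+1}\le2\theta\omega_l$ for $1-n\le l<k$. In particular,

$$\delta_2\le\theta,\qquad\delta_{j+1}\le2\theta\delta_j\quad(2\le j\le n). \tag{14}$$

Write $u=u_k$, $\omega=\omega_k=\delta_{n+1}$, $P=I-uu^T$ and $D_+=B_{k+1}-I$. Put $w_{n+1}=u$, so that $w_2,\dots,w_{n+1}$ is an orthonormal basis.

We have $B_ku=au+b$, where $a=1+O(\sqrt\theta)$ and $b=PDu$. Since $w_j^Tb=w_1^TDw_j$ for $2\le j\le n$, (13) gives

$$|w_2^Tb|=\delta_2(1+O(\eta_2)),\qquad|w_j^Tb|\le\eta_j\delta_j\quad(3\le j\le n). \tag{15}$$

Also $f_k=-\gamma(au+b)$, with $\gamma=\omega(1+O(\sqrt\theta))$.

*The line search.* Uniform convexity gives $\|x_k\|\le4\omega$ and $\sigma_k\le4\omega$. For $0\le t\le\max\{4,K\}\,\omega$, it follows from (12) that

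$$\psi_k''(t)=1+O(\omega),\qquad\psi_k'''(t)=6p(u)+O(\omega)=O(\sqrt\theta).$$

Thus (3) shows that, for each of the three methods,

$$\sigma_k=\omega(1+O(\sqrt\theta)),\qquad\mu_k=O(\sqrt\theta\,\omega). \tag{16}$$

We have $x_k=f_k+O(\omega^2)=-\omega u+O(\sqrt\theta\,\omega)$, so $x_{k+1}=O(\sqrt\theta\,\omega)$. Hence

$$y_k-s_k=\nabla p(x_{k+1})-\nabla p(x_k)+O(\omega^3)=-\omega^2\nabla p(u)+O(\sqrt\theta\,\omega^2).$$

By (12) and (ii), $\nabla p(u)=e_k+O(\sqrt\theta)=\pm w_n+O(\sqrt\theta)$. Therefore

$$y_k=\sigma_k(u+d),\qquad d=\pm\omega w_n+O(\sqrt\theta\,\omega). \tag{17}$$

*The new matrix.* Substituting (17) in (2) gives

$$D_+=PDP-(1-\phi_k)\,bb^T/a+O(\omega),$$

and the equation $B_{k+1}s_k=y_k$ gives $D_+u=d$. The first formula and (13)–(15) show that $\|D_+\|=O(\delta_2)$, so $\|D_+\|\le\sqrt\theta$. Using the first formula for $j\le n$ and the second for $j=n+1$, we obtain

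$$D_+w_j=\pm\delta_jw_{j-1}+O(\eta_j\delta_j)\qquad(3\le j\le n+1). \tag{18}$$

*The new residual.* Resolve $f_{k+1}=f_k+y_k$ along $u$ and perpendicular to $u$. This gives $f_{k+1}=-\gamma z$, where

$$z=b+\mu_ka\,u-(\sigma_k/\gamma)Pd.$$

By (14)–(17),

$$|w_2^Tz|=\delta_2(1+O(\eta_2)),\qquad w_j^Tz=O(\eta_j\delta_j)\quad(3\le j\le n+1). \tag{19}$$

Thus $\omega_{k+1}=\gamma\|z\|=\omega\delta_2(1+O(\eta_2))$, which proves (i) for $l=k$.

*The new basis.* The next direction $u_+=u_{k+1}$ satisfies

$$u_++D_+u_+=z/\|B_{k+1}^{-1}z\|.$$

From (18), (19) and $\delta_2\le\theta\le\eta_j$,

$$w_j^Tu_+=O(\eta_j\delta_j/\delta_2)+O(\delta_j)=O(\eta_j\delta_j/\delta_2)\qquad(3\le j\le n+1).$$

Change the sign of $w_2$ if necessary so that $w_2^Tu_+>0$, and define

$$w_1'=u_+,\qquad w_{j-1}'=w_j-\frac{w_j^Tu_+}{1+w_2^Tu_+}(w_2+u_+)\quad(3\le j\le n+1).$$

This basis is orthonormal, because reflection along $w_2+u_+$ takes $w_2,w_3,\dots,w_{n+1}$ to $-w_1',w_2',\dots,w_n'$. Moreover,

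$$\|w_1'-w_2\|=O(\delta_3/\delta_2),\qquad\|w_{j-1}'-w_j\|=O(\eta_j\delta_j/\delta_2)\quad(3\le j\le n+1). \tag{20}$$

All these displacements are $O(\delta_3/\delta_2)$, and hence $O(\theta)$. Combining (18), (20) and $\|D_+\|=O(\delta_2)$ gives

$$D_+w_{j-1}'=\pm\delta_jw_{j-2}'+O(\eta_j\delta_j)\qquad(3\le j\le n+1).$$

For small $\theta$ the last term has length at most $\eta_{j-1}\delta_j$. Since $\delta_j$ becomes $\delta_{j-1}$ at the next iteration, this is (13) for $k+1$.

It remains to compare the new basis with the coordinate vectors. At each iteration $l\le k$, apart from signs and a cyclic shift, the basis vectors have moved by $O(\omega_{l-n+2}/\omega_{l-n+1})$. The first $n-1$ of these ratios are at most $2\theta$. By (i), the later ones are at most $2\theta,(2\theta)^2,\dots$ in turn. The total displacement, including that of the initial basis, is therefore $O(\theta)$ uniformly in $k$. This is less than $\sqrt\theta$, and the induction is complete.

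Finally, put $a_k=-\log(\omega_k/2)$ and $b_k=-\log(2\omega_k)$. These numbers are positive, and (i) gives

$$a_{k+1}\le a_k+a_{k-n+1},\qquad b_{k+1}\ge b_k+b_{k-n+1}.$$

By (1) and induction, $a_k/\rho_n^k$ is bounded above and $b_k/\rho_n^k$ is bounded away from zero. Since $\|x_k\|/\omega_k\to1$, the order is exactly $\rho_n$. ∎

## 6. A comparison of efficiencies

Theorems 3 and 4 determine the worst-case local efficiencies of $V_1$ and $V_2$, with $0\le\phi_k\le1$, on problems satisfying (A). We count only evaluations. The other work is $O(n^2)$ operations per iteration if $B_k^{-1}$ is updated. For $V_1$,

$$E(V_1)=\tfrac12\log\rho_n.$$

For $V_2$ the cost of $F$ must be specified. If a value of $F$ costs as much as one of the $n$ components of $f$, then

$$E(V_2)=\frac{n}{n+2}\log\rho_n.$$

This convention is too favorable to $V_2$ when the whole gradient costs little more than $F$. The formula for $V_1$ does not depend on it.

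Let $E(N_1)=(\log2)/(n+1)$ be the efficiency of the discrete Newton method. By (1), and since $1<\rho_n<2$,

$$\rho_n^{\,n+1}=\frac{\rho_n^2}{\rho_n-1}>4.$$

Hence $E(V_1)>E(N_1)$ for every $n\ge2$. The order $2^{1/n}$ would not give this inequality for any $n$.

In Table 1, $E_S$ and $E_T$ are the efficiencies of Brent's best secant and orthogonal triangularization methods. Those two columns are taken from Table 2 of Brent (1973), and the others are computed from the formulas above.

TABLE 1
*Orders, and efficiencies relative to the discrete Newton method*

| $n$ | $2^{1/n}$ | $\rho_n$ | $E(V_1)/E(N_1)$ | $E(V_2)/E(N_1)$ | $E_S/E(N_1)$ | $E_T/E(N_1)$ |
|---|---|---|---|---|---|---|
| 2 | 1.4142 | 1.6180 | 1.04 | 1.04 | 1.29 | 1.36 |
| 3 | 1.2599 | 1.4656 | 1.10 | 1.32 | 1.39 | 1.60 |
| 5 | 1.1487 | 1.3247 | 1.22 | 1.74 | 1.58 | 2.00 |
| 10 | 1.0718 | 1.1975 | 1.43 | 2.38 | 1.96 | 2.71 |
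| 20 | 1.0353 | 1.1187 | 1.70 | 3.09 | 2.44 | 3.60 |
| 50 | 1.0140 | 1.0593 | 2.12 | 4.08 | 3.21 | 5.04 |
| 100 | 1.0070 | 1.0346 | 2.48 | 4.86 | 3.87 | 6.30 |
| 1000 | 1.0007 | 1.0053 | 3.79 | 7.57 | 6.39 | 11.17 |

The equation $(n-1)\log\rho_n=-\log(\rho_n-1)$ gives $\log\rho_n\sim(\log n)/n$. Thus, as $n\to\infty$,

$$E(V_1)/E(N_1)\sim\tfrac12\log_2n,\qquad E(V_2)/E(N_1)\sim\log_2n.$$

The variable metric methods therefore gain a logarithmic factor, as Brent's methods do, and they need no parameter tuned to $n$. His triangularization methods remain more efficient when the components of $f$ can be evaluated separately at proportional cost. His methods also apply to systems whose Jacobian is not symmetric.

## 7. Some extensions

Lemma 4 involves no smoothness assumption, so it also applies to rougher functions and less accurate searches. Let $0<\alpha\le1$, and replace the last condition of (A) by $\|J(x)-J(x^*)\|=O(\|x-x^*\|^\alpha)$. Suppose that the iterates converge to $x^*$ and that, after normalization, $\nu_k=O(\|x_k\|^\alpha)$.

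As in § 4, $r(x_k)$ eventually decreases. After discarding finitely many iterates we may take $\varepsilon_k=C\,r(x_k)^\alpha$ in Lemma 4, with $L_k=-\log(32\varepsilon_k)\ge1$. The lemma gives

$$L_m\ge\alpha\sum_{j=0}^{m-n}L_j-O(1).$$

The comparison used for (8), now with $l_j=l_{j-1}+\alpha l_{j-n}$, shows that the order is at least the positive root of $t^n=t^{n-1}+\alpha$. For fixed $\alpha$, the logarithm of this root is still asymptotic to $(\log n)/n$.

Our argument uses both the symmetry of $B_k$ and the accuracy of the line search. We make no claim about the iteration $x_{k+1}=x_k-B_k^{-1}f_k$ without a search, or about Broyden's unsymmetric rank-one methods, for which Gay (1979) proved $2n$-step quadratic convergence. Also, Theorem 4 concerns one function in each dimension and an open set of starting data. We have not shown that the order equals $\rho_n$ for almost all starting data on a generic function.
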